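# How Often Can Progressive Subsampling Reverse an Entropy Ranking?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Progressive subsampling ranks the features of a table by their empirical entropy or mutual information on a growing random subset of the rows. The confidence intervals of Wang and Ding (KDD 2019) for this task have a deviation term and a bias term, and the bias term dominates on columns with many values. One may hope that the bias cancels between similar features, or that it can mislead only a few times. We determine how often it can mislead.

Say that one feature *leads* another if, at a common sample size, their scores differ by more than the deviation terms at significance level $N^{-2}$. On tables with $N$ rows, the largest number of times that the lead can change hands with high probability is $(1+o(1))\log^2N/(2\pi^2)$. A binary target suffices. We also find the sharp constant when each feature–target pair takes at most $N^\kappa$ values, for every fixed $\kappa\in(0,1]$.

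The count comes from a threshold in the batch size. Suppose that supports are unrestricted and that each batch enlarges a sample of size $M$ by the factor $1+\lambda/\log M$, between sizes $N^\delta$ and $N^{1-\delta}$. For large $N$, every sequence of rankings of a fixed number of features occurs on some table if $\lambda>\pi^2$, and this fails if $\lambda<\pi^2$. The Miller–Madow bias correction changes neither the count nor the threshold.

## 1 INTRODUCTION

Ranking features by their mutual information with a target is a routine step in data exploration, and reading a whole table for it is slow. Wang and Ding [15] proposed to read a random subsample, attach a confidence interval to each score, and enlarge the subsample until the intervals separate. Let a column have $c$ values, and let $\mathcal H_M$ be its entropy on $M$ of the $N$ rows. With probability at least $1-2\alpha$, their Theorem 3.1 places the entropy of the full column in $[\mathcal H_M-\epsilon(M),\ \mathcal H_M+\epsilon(M)+b(M)]$, where

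$$\epsilon(M)=\sqrt{\frac{8(N-M)\log\frac1\alpha}{MN}}\,\log M,\qquad b(M)=\log\Big(1+\frac{(c-1)(N-M)}{M(N-1)}\Big).\tag{1}$$

For $M\le N/2$, and up to logarithms, the deviation term $\epsilon$ is $M^{-1/2}$ and the bias term $b$ is $\min(1,c/M)$. The bias therefore sets the width of the interval until $M$ is about $c^2$.

A ranking depends only on differences of scores, so it is tempting to drop the bias term when comparing features of similar cardinality at the same sample size. With a binary target, each expected score is even monotone in $M$, up to a negligible error. One might then expect a clear lead to be overturned rarely, perhaps once per doubling of the sample at worst.

We show that the lead can be overturned far more often, and that the two terms in Eq. (1) determine how often. For polynomially large $c$, the worst-case number of reversals is

$$(1+o(1))\,\frac{2}{\pi^2}\int_2^{N/2}\max\Big\{0,\ \log\frac{b(M)}{\epsilon(M)}\Big\}\,\frac{dM}{M}.\tag{2}$$

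The constant has an informal explanation. Let the histogram of a feature oscillate with frequency $\omega$ on a logarithmic scale of probabilities. Its score then oscillates in $\log M$ with amplitude about $b(M)e^{-\pi\omega/2}$. This exceeds $\epsilon(M)$ up to $\omega=\frac2\pi\log(b/\epsilon)$, and it changes sign $\omega/\pi$ times per unit of $\log M$.

Our results are as follows.

- We bound the number of reversals on every table and in every range of sample sizes. (Section 3.1)
- We construct tables with a binary target that follow any prescribed sequence of rankings, at any rate below that bound, and then end in any prescribed true ranking. Both results extend to other entropy-based aggregations and to two standard bias corrections. (Sections 3.2 and 3.3)
- We deduce Eq. (2) and a sharp threshold for the batch size. In contrast, a filtering decision with a binary target reverses at most once. (Section 4)

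The results are asymptotic in $N$, and we make no claim about how common reversals are in practice.

## 2 PRELIMINARIES

This section defines reversals and collects the tools for Section 3. Logarithms are natural, $L=\log N$, and $N$ is sufficiently large throughout.

### 2.1 Scores and Reversals

A table has $N$ rows, a target $Y$ and features $X_1,\dots,X_C$. Each pair $(X_a,Y)$ takes at most $c$ distinct values, where $2\le c\le N$. The rows are shuffled uniformly. If a column has counts $m_i$ in the first $M$ rows, put

$$\Phi_M=\sum_i m_i\log m_i,\qquad \mathcal H_M=\log M-\Phi_M/M .$$

The score of feature $a$ is $\mathcal I_M(a)=\mathcal H_M(X_a)+\mathcal H_M(Y)-\mathcal H_M(X_a,Y)$. Its true score is $\mathcal I_N(a)$.

We set $\alpha=N^{-2}$ in Eq. (1), which allows a union bound over all sample sizes. Feature $a$ **leads** feature $a'$ at size $M$ if

$$\mathcal I_M(a)-\mathcal I_M(a')>6\epsilon(M).\tag{3}$$

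Equivalently, the intervals of [15, Eq. (21)], with level $\alpha$ for each entropy, are disjoint once their bias terms are removed. Two features have at least $K-1$ **reversals** in a set of sizes if they lead alternately at some sizes $M_1<\dots<M_K$ in that set.

Our bounds use the 1-Lipschitz function

$$r(y)=\max\{0,\ \min(y,\ 2\log c-y)\}.\tag{4}$$

By Eq. (1), $r(\log M)=2\max\{0,\log(b(M)/\epsilon(M))\}+O(\log L)$ for $2\le M\le N/2$.

### 2.2 Concentration and Random Sample Sizes

**Lemma 2.1** ([15, Eqs. (14)–(20)]). *For a column with at most $c$ values and $2\le M\le N$,*
$$P\{|\mathcal H_M-E\mathcal H_M|>\epsilon(M)\}\le2\alpha,\qquad 0\le\mathcal H_N-E\mathcal H_M\le b(M).$$

The first bound comes from an inequality of El-Yaniv and Pechyony [3]. It uses only that exchanging one sampled row changes $\Phi_M$ by at most $2\log M$.

**Lemma 2.2.** *Let $\tilde M$ be a sample size independent of the sequence of rows, with mean $M$ and standard deviation $s\le M$. Then $|E\Phi_{\tilde M}-E\Phi_M|\le(2+\log M)s$.*

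*Proof.* The $m$-th row increases $\Phi$ by an amount in $[0,1+\log m]$. Hence
$$|\Phi_{\tilde M}-\Phi_M|\le|\tilde M-M|\,\big(1+\log M+|\tilde M-M|/M\big).$$
Take expectations. ◻

### 2.3 Analytic Tools

**Lemma 2.3.** *There is a random variable $U\in(0,1]$ such that, for all integers $m\ge1$,*

$$\log m=E\int_0^U\frac{1-(1-u)^{m-1}}{u}\,du.\tag{5}$$

*It satisfies $P\{U\le u\}\le u$. In every strip $-1<\sigma_1\le\operatorname{Re}\zeta\le\sigma_2$, the function $E[U^\zeta]$ is analytic and has modulus $\Omega((1+|\zeta|)^{-2})$.*

*Proof.* The binomial series gives
$$\rho(u):=\frac{u}{-\log(1-u)}=\int_0^1(1-u)^s\,ds=1-\sum_{i\ge1}g_iu^i,\qquad g_i=\int_0^1\Big|\binom si\Big|\,ds .$$
The $g_i$ are the absolute Gregory coefficients. They satisfy $g_1=\frac12$, and they sum to 1 because $\rho(1^-)=0$. Define $U$ by $P\{U>u\}=\rho(u)$. Then Eq. (5) is Frullani's integral $\log m=\int_0^\infty(e^{-x}-e^{-mx})\,dx/x$ with $u=1-e^{-x}$.

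We have $P\{U\le u\}=\sum g_iu^i\le u$ and $E[U^\zeta]=\sum g_i\,i/(i+\zeta)$. For $\operatorname{Re}\zeta>-1$, every term of the last sum has positive real part. The first has real part $(1+\operatorname{Re}\zeta)/(2|1+\zeta|^2)$. ◻

The next lemma limits the sign changes of a function that is analytic in a strip.

**Lemma 2.4.** *For every $\delta>0$ there are $h\in(\pi/4,\pi/2)$, $W\ge1$ and $K_0$ with the following property. Let $f$ be analytic on $|\operatorname{Im}w|\le h$, real on the real line, and uniformly vanishing at both ends of the strip. Let the integral of $|f|$ over the two boundary lines be at most $A$. Suppose that $f$ alternates in sign at $K\ge K_0$ points of a real interval of length $W+1$, with $|f|\ge\theta>0$ at each. Then*
$$K\le(1+\delta)\frac{2W}{\pi^2}\log\frac A\theta .$$

*Proof.* Call the points $w_1<\dots<w_K$. Put $\beta=\pi/(4h)<1$ and $B(w)=\prod_j\tanh(\beta(w-w_j))$. Since $|B|=1$ on the boundary lines, the residue theorem gives
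$$\Big|\sum_j f(w_j)/B'(w_j)\Big|\le A/(2\pi).$$
The numbers $B'(w_j)$ also alternate in sign, so all terms of the sum have the same sign. Each is therefore at most $A/(2\pi)$ in modulus. With $G(x)=\log\coth(\beta x)$, this yields
$$\sum_{i\ne j}G(|w_i-w_j|)\le\log(A/\theta)\qquad\text{for every }j.$$

The function $G$ is positive, decreasing and convex, and $\int_0^\infty G=\pi^2/(8\beta)=\pi h/2$. For each $d$, the $K-d$ differences $w_{j+d}-w_j$ sum to at most $d(W+1)$. Average the last display over $j$, and apply Jensen's inequality for each $d$:
$$\frac{\log(A/\theta)}K\ge\frac2{K^2}\sum_{d=1}^{K-1}(K-d)\,G\Big(\frac{d(W+1)}{K-d}\Big)\ge2\int_{1/K}^1(1-z)\,G\Big(\frac{(W+1)z}{1-z}\Big)dz .$$
As $K\to\infty$, the right side tends to
$$\frac2{W+1}\int_0^\infty G(x)\Big(1+\frac x{W+1}\Big)^{-3}dx,$$
which is $(\pi h+o(1))/W$ as $W\to\infty$. Choose $h$ close to $\pi/2$, then $W$ large, then $K_0$ large. ◻

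The construction needs a result in the opposite direction. Write $\operatorname{sinc}x=(\sin x)/x$.

**Lemma 2.5** (Ingham [6]). *Let $\delta>0$, let finitely many reals $y_i$ be at mutual distance at least $s$, and put $\omega=(1+\delta)\pi/s$. Then the matrix with entries*
$$\frac1{2\omega}\int_{-\omega}^{\omega}e^{\mathrm i\xi(y_i-y_l)}d\xi=\operatorname{sinc}(\omega(y_i-y_l))$$
*has least eigenvalue at least a positive constant that depends only on $\delta$.*

## 3 THEORETICAL BOUNDS

We show that the greatest sustainable rate of reversals near size $M$ is $r(\log M)/\pi^2$ per unit of $\log M$.

### 3.1 Upper Bound

**Theorem 3.1.** *Fix any table and two of its features. With probability at least $1-8/N$, for all $0\le y'<y''\le L$, the number of reversals among the sizes in $[e^{y'},e^{y''}]$ is at most*
$$\frac1{\pi^2}\int_{y'}^{y''}r(y)\,dy+o(L^2).$$
*The error term depends only on $N$.*

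*Proof.* **Step 1: replace the scores by a polynomial.** Consider a column with counts $n_i\ge1$ in the full table. Put $p=M/N$ and take a $\mathrm{Bin}(N,p)$ sample size, so that each row is kept independently with probability $p$. Then
$$E[m_i\log m_i]=n_ip\,E\log\big(1+\mathrm{Bin}(n_i-1,p)\big).$$
By Eq. (5), the expectation of $\Phi/M$ is the polynomial
$$\psi(p)=\sum_i\frac{n_i}N\,E\int_0^{pU}\frac{1-(1-z)^{n_i-1}}z\,dz .$$
Lemma 2.2 gives, for $M\ge2$,

$$|E\mathcal H_M-\log M+\psi(M/N)|\le(2+\log M)\sqrt{\tfrac{N-M}{MN}}\le\epsilon(M)/\sqrt L.\tag{6}$$

Apply Lemma 2.1 to the four columns $X_1$, $X_2$, $(X_1,Y)$, $(X_2,Y)$ at all sizes. With probability at least $1-8/N$, no deviation exceeds $\epsilon(M)$. We work on this event. Put
$$\Delta=\psi_{X_1Y}-\psi_{X_1}-\psi_{X_2Y}+\psi_{X_2}.$$
Then $\mathcal I_M(1)-\mathcal I_M(2)$ is within $5\epsilon(M)$ of $\Delta(M/N)$. So a lead at $M$ forces $|\Delta(M/N)|>\epsilon(M)$, with the sign of the lead.

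**Step 2: bound the polynomial in a strip.** Put $p(w)=2e^w/(1+e^w)$ and $g(w)=\Delta(p(w))$. Size $M$ corresponds to
$$w_M=\log\frac M{2N-M}\in[\log M-L-\log2,\ \log M-L].$$
Fix $\delta>0$, and take $h,W,K_0$ from Lemma 2.4. Constants below may depend on $\delta$.

For $|\operatorname{Im}w|\le h$,
$$1-|1-p(w)|^2=\frac{4\operatorname{Re}e^w}{|1+e^w|^2}\ge e^{-|\operatorname{Re}w|}\cos h=:\vartheta .$$
Convexity in $u$ gives $|1-pu|^2\le1-u\vartheta$ for $0<u\le1$. Thus, for every $n\ge1$,
$$n|1-pu|^{n-1}\le ne^{-(n-1)u\vartheta/2}\le2/(u\vartheta).$$
Each of the four columns has at most $c$ values, so
$$|1-p\psi'(p)|=\Big|\sum_i\frac{n_i}NE(1-pU)^{n_i-1}\Big|\le E\min\Big(1,\frac{2c}{N\vartheta U}\Big)\le(1+L)\min\Big(1,\frac{2c}{N\vartheta}\Big).$$
The last step uses $P\{U\le u\}\le u$ and $2c/(N\vartheta)\ge1/N$.

The four constants 1 cancel in $p\Delta'(p)$. Also $|p'(w)/p(w)|=1/|1+e^w|\le1$. Therefore

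$$|g'(w)|=O(L)\min\big(1,\ ce^{|\operatorname{Re}w|}/N\big).\tag{7}$$

**Step 3: count in one window.** Suppose that the features lead alternately at $K\ge2$ sizes in $[e^y,e^{y+W}]$. The points $w_M$ lie in an interval of length $W+1$. Between them $g$ has a zero $w_0$, and $e^{|w_0|}\le2Ne^{-y}$. Integrating Eq. (7) from $w_0$ gives
$$|g(w)|=O(L)\min(1,ce^{-y})\,|w-w_0|\,e^{|\operatorname{Re}w-w_0|}.$$
So Lemma 2.4 applies to $f(w)=g(w)e^{-(w-w_0)^2}$, with $A=O(L)\min(1,ce^{-y})$.

If the sizes are at most $N/2$, then $\epsilon(M)\ge M^{-1/2}$, and we may take $\theta=\Omega(e^{-y/2})$. Hence $\log(A/\theta)\le r(y)/2+O(\log L)$, and
$$K\le(1+\delta)\,Wr(y)/\pi^2+O(\log L).$$
This also covers the case $K<K_0$.

The sizes with $N/2<M<N$ fit in one window and have $\epsilon(M)\ge1/N$, so they contribute $O(L)$ alternations. The size $N$ contributes at most one.

**Step 4: add the windows.** Cover $[y',y'']$ by consecutive windows of length $W$. Since $r$ is 1-Lipschitz and at most $L$, the total is at most
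$$\frac{1+\delta}{\pi^2}\int_{y'}^{y''}r+O(L\log L).$$
The integral is at most $L^2/2$, and $\delta$ is arbitrary. ◻

### 3.2 Matching Construction

A *ranking* is a bijection $R:[C]\to[C]$, with larger values meaning better features. A table *shows* $R$ at size $M$ if $a$ leads $a'$ whenever $R(a)>R(a')$.

**Theorem 3.2.** *Fix $C\ge2$ and $\delta\in(0,\frac12)$. Let $N$ be sufficiently large, let $c\le N$, and let the sizes*
$$N^\delta\le M_1<\dots<M_T\le N^{-\delta}\min(N,c^2)$$
*satisfy*

$$\log\frac{M_{j+1}}{M_j}\ge\frac{(1+\delta)\pi^2}{r(\log M_j)}\qquad(1\le j<T).\tag{8}$$

*For any rankings $R_1,\dots,R_T,R_*$ there is a table with $N$ rows, a binary target, and at most $c/2$ values per feature, such that:*

1. *with probability at least $1-1/N$, it shows $R_j$ at $M_j$ for every $j$;*
2. *its true ranking is $R_*$, and its true scores differ by at least $N^{-\delta}\min(1,c/M_T)$.*

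*Proof.* We choose the desired score curves, solve for continuous histograms that produce them, discretize the histograms, and draw the table. Constants may depend on $C$ and $\delta$.

Write $y_j=\log M_j$. The hypotheses imply $c\ge N^\delta$, $\ \delta L\le r(y_j)\le L$, and $T\le L^2$. Put
$$\gamma=\delta^2/10,\qquad \mu(x)=\frac1{1+e^x/c}.$$
Then $\mu$ is decreasing, $e^x\mu(x)$ is increasing, and $\mu(x)\le\min(1,ce^{-x})\le2\mu(x)$. We use the transform $\hat f(\zeta)=\int_{\mathbb R}f(z)e^{-\zeta z}dz$, and write $\tau=\operatorname{Im}\zeta$.

**Step 1: the desired curves.** Fix $j\le T$. The nodes $y_i$ within distance $3\sqrt L$ of $y_j$ are separated by at least
$$s_j=\frac{(1+\delta)\pi^2}{r(y_j)+3\sqrt L}.$$
Put $\omega_j=(1+\delta/2)\pi/s_j$. Then
$$\pi\omega_j\le(1-\delta/4)\,r(y_j)+3\sqrt L\le r(y_j)-2\gamma L .$$

By Lemma 2.5, some real combination $P_j(y)=\sum_i\beta_i\operatorname{sinc}(\omega_j(y-y_i))$ over these nodes equals 1 at $y_j$, vanishes at the others, and has $\|\beta\|_2=O(1)$. Thus $\|\beta\|_1=O(L)$, and
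$$P_j(y_j+z)=\int_{-\omega_j}^{\omega_j}e^{\mathrm i\xi z}\,d\nu_j(\xi)$$
for a complex measure $\nu_j$ of total variation $O(L)$. Define
$$\ell_j(z)=e^{-z^2/2}P_j(y_j+z),\qquad A_j=L^2M_j^{-1/2}.$$

For the true ranking, let $\ell_*$ be the standard normal distribution function, and put
$$y_*=y_T+\delta L/4,\qquad\omega_*=0,\qquad A_*=N^{-\delta/2}\min(1,c/M_T).$$
The upper bound on $M_T$ gives $A_*\ge N^{(\delta-1)/2}$. For all $j\in\{1,\dots,T,*\}$ we have $A_j\le1$, $\ \omega_j\le L$, and

$$A_je^{\pi\omega_j/2}\le2L^2N^{-\gamma}\mu(y_j).\tag{9}$$

The desired curve of feature $a$ is $f_a(y)=\sum_jR_j(a)A_j\,\ell_j(y-y_j)$, where the sum includes $j=*$. Gaussian decay handles the distant nodes, so

$$f_a(y_j)=R_j(a)A_j+O(N^{-3})\quad(j\le T),\qquad f_a(L)=R_*(a)A_*+O(N^{-3}).\tag{10}$$

We have $\hat\ell_j(\zeta)=\sqrt{2\pi}\int e^{(\zeta-\mathrm i\xi)^2/2}d\nu_j(\xi)$ for $j\le T$, and $\hat\ell_*(\zeta)=e^{\zeta^2/2}/\zeta$ for $\operatorname{Re}\zeta>0$. In both cases $\zeta\hat\ell_j(\zeta)$ extends to an entire function. In every fixed vertical strip,

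$$|\zeta\hat\ell_j(\zeta)|=O(L)(1+|\tau|)\exp\big(-\tfrac12\max(0,|\tau|-\omega_j)^2\big).\tag{11}$$

**Step 2: the effect of one value.** Suppose that rows are independent and that the sample size is Poisson with mean $M=e^y$. By Eq. (5), a value of probability $e^{-x}$ contributes $e^{-x}k(y-x)$ to $E\Phi/M$, where
$$k(z)=E\log\big(1+\mathrm{Poi}(e^z)\big)=E\int_0^{Ue^z}\frac{1-e^{-s}}s\,ds .$$
Here $0\le k(z)\le e^z$ and $k'(z)=E[1-\exp(-Ue^z)]\in[0,1]$. All higher derivatives of $k$ are bounded. For $0<\operatorname{Re}\zeta<1$, two integrations by parts give
$$\hat k(\zeta)=\Gamma(1-\zeta)\,E[U^\zeta]/\zeta^2 .$$

Suppose that the target splits this value in proportions $(1\pm t)/2$. Its contribution for the pair $(X,Y)$ is then $e^{-x}k_t(y-x)$, where
$$k_t(z)=\sum_\pm\frac{1\pm t}2\,k\Big(z+\log\frac{1\pm t}2\Big).$$
Fix $t=L^{-3}$ and put $J=k_t-k_0$. This kernel measures the effect of trading uninformative values for slightly informative ones. It satisfies $|J(z)|\le\min(1,e^z)$, and
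$$\hat J(\zeta)=\hat k(\zeta)\,2^{-\zeta}\Big[\tfrac12(1+t)^{1+\zeta}+\tfrac12(1-t)^{1+\zeta}-1\Big].$$
By Taylor's formula,
$$\zeta\hat J(\zeta)=\Gamma(1-\zeta)\,E[U^\zeta]\,2^{-\zeta-1}(1+\zeta)\int_{-t}^t(t-|s|)(1+s)^{\zeta-1}ds .$$

Consider a rectangle $\sigma_1\le\operatorname{Re}\zeta\le\sigma_2$, $\ |\tau|\le L^2$, with fixed $\sigma_1>-1$ and $\sigma_2$. There the last integral is $t^2(1+O(1/L))$. The function $1/\Gamma$ is entire. By Lemma 2.3 and Stirling's formula, $1/(\zeta\hat J)$ therefore extends analytically to the rectangle, with

$$|1/(\zeta\hat J(\zeta))|\le L^{O(1)}e^{\pi|\tau|/2}.\tag{12}$$

**Step 3: inversion.** Define the real functions
$$v_j(z)=\frac1{2\pi\mathrm i}\int_{1/2-\mathrm iL^2}^{1/2+\mathrm iL^2}\frac{\hat\ell_j(\zeta)}{\hat J(\zeta)}\,e^{\zeta z}\,d\zeta .$$
By Fubini's theorem, Fourier inversion and Eq. (11),
$$(J*v_j)(z)=\ell_j(z)+O(e^{-L^3+z/2}).$$

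Move the segment of integration to real part $\sigma$, for any fixed $\sigma>-1$. By Eqs. (11) and (12), for each fixed $n\ge0$,

$$|v_j^{(n)}(z)|\le L^{O(1)}e^{\pi\omega_j/2+\sigma z}+e^{-L^3+z/2}.\tag{13}$$

Indeed, on the new segment the product of the exponential factors in Eqs. (11) and (12) is $O(e^{\pi\omega_j/2})$. On the two horizontal sides it is $e^{-\Omega(L^4)}$.

Fix a feature $a$ and put $V(x)=\sum_jR_j(a)A_j\,v_j(x-y_j)$. We bound $V$ in three ranges, using Eqs. (9) and (13).

- For $0\le x\le4L$, take $\sigma=0$ in the terms with $x\le y_j$, and $\sigma=-1+\gamma/8$ in the others. In both cases $\mu(y_j)e^{\sigma(x-y_j)}\le N^{\gamma/2}\mu(x)$. Hence $|V^{(n)}(x)|=O(N^{-\gamma/3}\mu(x))$.
- For $x\le2\delta L/3$, take $\sigma=9/\delta$. Since $y_j\ge\delta L$, the integral of $|V|$ over this range is $O(N^{-2})$.
- For $x\ge3L$, take $\sigma=0$. Since $|J(y-x)|\le e^{L-x}$ for $y\le L$, this range contributes $O(N^{-2})$ to $(|J|*|V|)(y)$.

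Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put
$$x_0=\delta L/2,\qquad v(x)=V(x)\,\chi(x-x_0-1)\,\chi(3L+1-x).$$
Then $v$ is supported in $[x_0+1,3L+1]$. For each fixed $n\ge0$, all $x$, and $0\le y\le L$,

$$|v^{(n)}(x)|=O(N^{-\gamma/3}\mu(x)),\qquad (J*v)(y)=f_a(y)+O(N^{-2}).\tag{14}$$

**Step 4: discretization.** An error made among frequent values persists at all larger sample sizes, where the leads are much smaller. We therefore need a very accurate discretization. For $s\in\{-1,0,1\}$ and $x\in I=[x_0,3L+2]$, define
$$d_s(x)=e^x\Big(\frac{\mu(x)}{100L}+s\,v(x)\Big),\qquad D_s(x)=\int_{x_0}^xd_s,\qquad \mathcal L_s=\{x\in I: D_s(x)\in\mathbb Z_{>0}\}.$$
The set $\mathcal L_0$ does not depend on the feature.

By Eq. (14), the factor in parentheses lies between $\mu/(200L)$ and $\mu/(50L)$. Therefore

$$d_s\ge N^{\delta/3},\qquad|\mathcal L_s|\le0.08\,c,\qquad\sum_{x\in\mathcal L_s}e^{-x}\le\int_Ie^{-x}d_s(x)\,dx\le0.08.\tag{15}$$

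Since $\mu'=-\mu(1-\mu)$, we also have $|d_s^{(n)}|=O(d_s)$ for each fixed $n$.

Let $F$ be smooth on $I$, with $|F^{(n)}|=O(L)$ for each fixed $n\ge0$. We claim that

$$\sum_{x\in\mathcal L_s}e^{-x}F(x)=\sum_{x\in\mathcal L_0}e^{-x}F(x)+s\int Fv+O(LN^{-2}).\tag{16}$$

To prove this, put $\chi_1(x)=\chi(x-x_0)\,\chi(3L+2-x)$, which equals 1 on the support of $v$. We treat $(1-\chi_1)F$ and $\chi_1F$ separately.

For $(1-\chi_1)F$, the sets $\mathcal L_s$ and $\mathcal L_0$ coincide on $[x_0,x_0+1]$. Their points beyond $3L+1$ contribute $O(cLN^{-3})=O(LN^{-2})$.

For $\chi_1F$, define $\varphi$ by $\varphi(D_s(x))=e^{-x}\chi_1(x)F(x)$, and extend it by zero. This function is smooth and compactly supported. For $n\ge2$, Poisson summation gives
$$\Big|\sum_{i\in\mathbb Z}\varphi(i)-\int\varphi\Big|\le\|\varphi^{(n)}\|_1 .$$
Each derivative of $\varphi$ applies the operator $d_s^{-1}\partial_x$. So $|\varphi^{(n)}(D_s(x))|=O(L\,d_s(x)^{-n})$, and $\|\varphi^{(n)}\|_1=O(L^2N^{-(n-1)\delta/3})$. For a fixed $n\ge1+9/\delta$, this is $O(N^{-2})$. Finally,
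$$\int\varphi=\int\frac{\chi_1F\mu}{100L}+s\int Fv .$$
Subtracting the case $s=0$ proves Eq. (16).

**Step 5: the table.** Define the law of $(X_a,Y)$ as follows.

- Each $x\in\mathcal L_1$ gives two values of $X_a$, each of probability $e^{-x}$. Given these values, $Y=1$ has probability $(1+t)/2$ and $(1-t)/2$, respectively.
- Each $x\in\mathcal L_{-1}$ gives two values, each of probability $e^{-x}$. Given either value, $Y$ is a fair bit.
- One more value takes the remaining probability $q_a$. Given this value, $Y$ is a fair bit.

By Eq. (15), $q_a\ge\frac12$ and there are at most $c/2$ values. The target is a fair bit under each of these laws. We can therefore join them by making the features conditionally independent given $Y$.

Take a Poisson sample of mean $M=e^y\in[1,N]$. Eq. (16) with $F=1$ shows that the numbers $q_a$ agree up to $O(LN^{-2})$. So the last value contributes the same amount to $E\Phi/M$ for every feature, up to $O(1/N)$. Now apply Eq. (16) with $F(x)$ equal to $k(y-x)$, $k_t(y-x)$ and $k_0(y-x)$. For functions $\Psi_1,\Psi_2$ that do not depend on $a$, we obtain

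$$\frac{E\Phi(X_a)}M=\Psi_1(y)+O(1/N),\qquad\frac{E\Phi(X_a,Y)}M=\Psi_2(y)+2f_a(y)+O(1/N).\tag{17}$$

In the first identity, the perturbations from $\mathcal L_1$ and $\mathcal L_{-1}$ cancel. In the second they combine to $2J*v$, and we use Eq. (14).

Draw $N$ independent rows from this law. By Lemma 2.2, fixing the sample size changes Eq. (17) by $O(L/\sqrt M)$. Changing one row changes $\mathcal H_M$ by at most $(1+L)/M$. By McDiarmid's inequality [9], a deviation above $2L^{3/2}/\sqrt M$ has probability at most $2N^{-4}$. Hence, with probability at least $1-1/N$,
$$\mathcal I_M(a)-\mathcal I_M(a')=2f_a(\log M)-2f_{a'}(\log M)+O(L^{3/2}M^{-1/2})$$
for all $a,a'$ and all $M\in\{M_1,\dots,M_T,N\}$.

At $M_j$, both this error and $6\epsilon(M_j)$ are $o(A_j)$. By Eq. (10), the rows show $R_j$. At $N$ the error is $o(A_*)$, so the true ranking is $R_*$ and the gaps are at least $A_*$.

Given the multiset of rows, their order is uniform. Some multiset therefore has conditional success probability at least $1-1/N$. Statement 2 depends only on the multiset, so this multiset is the required table. ◻

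**Discussion.** In these tables the expected entropies of the features agree at every sample size, up to the order of the sampling error. The biases of their scores still do not cancel. Taking $R_*$ opposite to $R_T$ shows that, after any history of leads, an observed difference can be wrong by $N^{-\delta}\min(1,c/M_T)$. This is the full bias term $b(M_T)$, up to an arbitrarily small power of $N$.

### 3.3 Other Aggregations and Bias Corrections

**Proposition 3.3.** *Theorems 3.1 and 3.2 also hold in the following settings.*

*(a) The score is the entropy $\mathcal H_M(X_a,Y)$, the conditional entropy $\mathcal H_M(Y|X_a)$, or the variation of information between $X_a$ and $Y$. The factor 6 in Eq. (3) is replaced by any constant larger than 2, 4 or 6, respectively.*

*(b) The score is mutual information, and every entropy is computed with the Miller–Madow correction [11], or every entropy with the digamma estimator [14]. The latter replaces $\log m_i$ by the digamma function of $m_i$.*

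The first score in (a) covers the entropy of a single column, since a pair can be read as one column and the target can be constant.

*Proof.* (a) The difference of two scores is a combination of entropies whose coefficients sum to zero. Their absolute values sum to 2, 4 or 6. By Eq. (6), a lead still forces $|\Delta|=\Omega(\epsilon(M))$, which is all that the proof of Theorem 3.1 needs.

In Theorem 3.2, the entropies $\mathcal H_M(X_a)$ agree up to $O(L^{3/2}M^{-1/2})$ at the relevant sizes. Up to this error, each new difference is a fixed negative multiple of the difference in mutual information. Reverse the prescribed rankings.

(b) Let $U$ be any mixture of the laws $P\{U\le u\}=u^i$, $i\ge1$, and the constant 1. Let $\Lambda(m)$ be the right side of Eq. (5), and redefine $\Phi=\sum m_i\Lambda(m_i)$. The proof of Lemma 2.3 gives the same two properties of $U$.

We have $\Lambda(1)=0$ and $0\le\Lambda(m)-\Lambda(m-1)\le1/(m-1)$. So the $m$-th row increases $\Phi$ by an amount in $[0,2+\log m]$. Thus the concentration bound of Lemma 2.1 holds for $M\ge8$, and Lemma 2.2 holds with $3+\log M$. The sizes below 8 add $O(1)$ reversals. Both proofs use nothing else about the score.

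Starting from the $U$ of Lemma 2.3, move the weight $g_1=\frac12$ to the constant 1. This gives $\Lambda(m)=\log m+\frac12-\frac1{2m}$. Taking $U=1$ instead gives $\Lambda(m)=\sum_{i<m}1/i$. These are the two estimators, up to terms common to all columns. ◻

## 4 APPLICATION

We now apply the bounds to the ranking and filtering queries of [15], and to the choice of batch size.

### 4.1 Ranking

Let $\mathrm{Rev}(N,c)$ be the largest integer such that, on some table, two features have at least that many reversals with probability at least $\frac12$.

**Theorem 4.1.** *Fix $\kappa\in(0,1]$ and let $c=\lfloor N^\kappa\rfloor$. Then*
$$\mathrm{Rev}(N,c)=(1+o(1))\,\frac{\log^2N}{\pi^2}\times\begin{cases}\kappa^2,&\kappa\le\frac12,\\[2pt]\frac12-(1-\kappa)^2,&\kappa\ge\frac12.\end{cases}$$
*This asymptotic count is attained with a binary target and with probability at least $1-1/N$.*

*Proof.* The right side is $(1+o(1))\pi^{-2}\int_0^Lr$, so the upper bound is Theorem 3.1.

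For the lower bound, fix $\lambda>0$ and $0<\delta<\min(\frac12,\kappa)$. Consider the schedule

$$M_1=\lceil N^\delta\rceil,\qquad M_{j+1}=\Big\lceil M_j\Big(1+\frac\lambda{r(\log M_j)}\Big)\Big\rceil,\tag{18}$$

keeping the sizes that are at most $N^{-\delta}\min(N,c^2)$. In this range $\delta L\le r\le L$, so $\log(M_{j+1}/M_j)=(1+o(1))\lambda/r(\log M_j)$. The number of sizes is therefore

$$T=\frac{1+o(1)}\lambda\int_{\delta L}^{\min(L,\,2\log c)-\delta L}r(y)\,dy.\tag{19}$$

If $\lambda>\pi^2$, Theorem 3.2 applies with any parameter $\delta'\in(0,\delta]$ such that $(1+\delta')\pi^2<\lambda$. Alternating the two rankings gives $T-1$ reversals. Let $\lambda\downarrow\pi^2$ and $\delta\downarrow0$. ◻

**Discussion.** By the estimate after Eq. (4), this theorem is Eq. (2). The case $\kappa=1$ places no restriction on the table and gives $\log^2N/(2\pi^2)$. For $\kappa\le\frac12$ the count is $\log^2c/\pi^2$.

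### 4.2 Filtering

For comparison, we record what a standard concavity argument gives for a single score.

**Theorem 4.2.** *Let the target be binary, and fix a feature $a$. With probability at least $1-6/N$, for every threshold $\eta$ and all $2\le M<M'\le N$,*
$$\mathcal I_M(a)<\eta-4\epsilon(M)\quad\Longrightarrow\quad\mathcal I_{M'}(a)<\eta+4\epsilon(M').$$

*Proof.* Conditional entropy is concave in the joint distribution. The empirical distribution of $M+1$ rows is the average of those of its $M$-row subsets. So $\phi(M)=\mathcal H_N(Y)-E\mathcal H_M(Y|X_a)$ is nonincreasing.

The bias term of a binary column is at most $\epsilon(M)$. By Lemma 2.1, with probability at least $1-6/N$ we have $|\mathcal I_M(a)-\phi(M)|\le4\epsilon(M)$ for all $M\ge2$. The implication follows. ◻

**Discussion.** At this margin, a filtering decision can move from "pass" to "fail" but never back. Taking $M'=N$ shows that rejection needs no bias term. The reversals in Theorem 4.1 thus occur between two scores that are each monotone up to the deviation term.

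### 4.3 Batch Size

Wang and Ding study the batch size experimentally. Our bounds identify a critical value.

**Theorem 4.3.** *Fix $C\ge2$, $\kappa\in(0,1]$, $0<\delta<\min(\frac12,\kappa)$ and $\lambda>0$. Let $c=\lfloor N^\kappa\rfloor$, use the schedule in Eq. (18), and let $N$ be sufficiently large.*

1. *If $\lambda>\pi^2$, every sequence of rankings is shown along the schedule by some table with a binary target, with probability at least $1-1/N$.*
2. *If $\lambda<\pi^2$, then on every table the probability that two given features lead alternately along the whole schedule is at most $8/N$.*

*Proof.* Part 1 follows from Theorem 3.2, as in the proof of Theorem 4.1. For part 2, the integral in Eq. (19) is $\Theta(L^2)$. So $T-1$ exceeds the bound of Theorem 3.1 for this range of sizes. ◻

**Discussion.** For unrestricted supports, the critical batch has about $\pi^2M/\log M$ rows. Doubling uses much larger batches. In the range of Theorem 3.2, a doubling schedule can therefore show any sequence of rankings. It can also skip over order $\log N$ reversals between two consecutive updates. Theorems 4.1 and 4.3 hold for all the scores in Proposition 3.3, with the same proofs.

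## 5 RELATED WORK

The closest work is that of Wang and Ding [15], from which we take the sampling model and the two error terms. Chen and Wang [2] reduce the cost of the same queries by allowing approximate answers. Both papers study when sampling may stop. We study which sequences of rankings can appear before then.

The bias of the plug-in entropy and its corrections are classical subjects [11, 12, 14]. Wu and Yang [16] and Jiao et al. [7] determine the minimax error of entropy estimation from independent samples. These results concern one sample size at a time, and their hard distributions change with that size. Theorem 3.2 controls a single table at order $\log^2N$ sizes at once. It concerns the scores named above, and does not apply to every estimator.

In ecology, Lande et al. [8] point out that species accumulation curves can intersect. Haegeman et al. [5] give communities that a sample ranks in the reverse of their true richness. The possibility of a reversal is thus well known. We know of no earlier determination of the number of reversals for entropy scores, even in order of magnitude.

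Several of our tools come from other areas.

- Polyanskiy and Wu [13] use complex analysis to study Bernoulli sampling from an urn.
- Blaschke products, which drive Lemma 2.4, are the standard extremal functions for widths of analytic classes [4].
- The interpolation step rests on Ingham's inequality [6].
- The damping factor $e^{-\pi\omega/2}$, and the resolution limit it imposes on a logarithmic scale, are known from numerical Laplace inversion [1, 10].

Our contribution is to show that this resolution limit governs entropy rankings, that it holds for sampling without replacement, and that finite tables with a binary target attain it at all scales simultaneously.

## 6 CONCLUSION

We determined how often the bias of a subsampled entropy score can overturn a lead that exceeds the deviation terms. For polynomially large supports, the answer is of order $\log^2N$. Its sharp constant is given by the ratio of the two terms in the confidence interval of Wang and Ding. Below the corresponding rate, the rankings seen during sampling can be prescribed freely, and they place no constraint on the true ranking.

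Three questions remain open: the count for supports of size $N^{o(1)}$; the number of changes of the top feature among many; and the count when a lead needs only to be likely, with no margin.
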